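\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Om}{\Omega}
\newcommand{\HH}{\mathcal{H}^{N-1}}
\newcommand{\SK}{\mathcal{S}_K(D)}
\newcommand{\OK}{\mathcal{O}_K(D)}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Variational Problems on Classes of Domains with a One-Sided Bound on the Mean Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower semicontinuous functionals are known to have minimizers among the convex domains of given volume in a compact subset of $\R^N$, and this applies to Dirichlet problems of any order $2p$. We show that convexity can be replaced by bounds on the perimeter and on $\int_{\partial\Om}\psi(H_-)$, where $H_-$ is the negative part of the mean curvature, and we determine exactly the convex functions $\psi$ for which this is possible. For $\psi(t)=t^s$ the condition is $s>2p-1$ or $s\ge N-1$. In particular, for second order operators any $s>1$ suffices in every dimension. The minimizers are quasi-open limits of domains satisfying the bounds, and have exactly the prescribed volume. Applications are given to eigenvalues and integral functionals for operators with measurable coefficients, and to Newton's problem.
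\end{abstract}

\section{Introduction}

Whether a shape functional has a minimizer depends above all on the class of competitors. Among all open subsets of a given set the answer is in general negative. A minimizing sequence may develop a cloud of small holes, and the Dirichlet problems then converge to an equation with an additional term, which corresponds to no domain (see \cite{CM}, \cite{BD}). Convexity rules this out. Van Goethem \cite[Theorem 3.1]{VG} proved that every lower semicontinuous functional which is bounded below has a minimizer in the class $C_m(D)$ of open convex subsets of volume $m$ of a compact set $D$. He applied this to the eigenvalues of operators of order $2p$ with continuous coefficients, to integral functionals involving derivatives up to order $p-1$, and to Newton's problem (see also \cite{BG}).

Other classes are known to have this property. For second order operators one may use the uniform cone condition of Chenais \cite{Ch}, the capacity density condition of Bucur and Zol\'esio \cite{BZ}, or the planar topological condition of \v Sver\'ak \cite{Sv}. For operators of arbitrary order the closest work is that of Grosjean, Lemenant and Mougenot \cite{GLM}, who show that a uniform capacity density condition of first order is sufficient. Curvature has entered through pointwise conditions, such as the uniform ball property \cite{Da}, and through perimeter supersolutions, which satisfy an exterior density estimate \cite{DLPV}. In all these classes the complement is uniformly thick at every boundary point (away from finitely many points in \cite{Sv}).

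Here we keep from convexity only an integral bound on the negative part $H_-$ of the mean curvature. Nothing is asked of its positive part or of the single principal curvatures. Such a bound does not in general give uniform thickness: if $s<N-1$, a bound on $\int_{\partial\Om}H_-^s$ allows arbitrarily many holes, and the limit domains may have no interior point. We prove nevertheless that the existence theorem holds for operators of order $2p$ if and only if $s>2p-1$ or $s\ge N-1$, and we find the necessary and sufficient condition for every convex integrand $\psi(H_-)$. The bound is needed only on the part of the boundary where the capacity density condition fails. The result therefore contains the theorem of \cite{VG}, as well as the compactness of the spaces $H^p_0$ under the capacity density condition.

The main step shows that, whenever the complement is thick at one scale and thin at the next, the boundary carries there as much negative curvature as a round hole. To see this we replace the boundary by the solution of an obstacle problem, whose whole mean curvature is controlled by $H_-$. This device is modelled on the minimizing hulls of \cite{HI}. The use of the Michael--Simon inequality to control points of small density comes from the theory of varifolds, where the curvature bounds are two-sided (see \cite{Me}). We iterate a first order Poincar\'e inequality as in \cite{GLM}, and our counterexample is a perforated domain of the type introduced in \cite{CM}.

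\section{Preliminary results}

Throughout, $N\ge2$ and $p\ge1$ are integers and $D\subset\R^N$ is a closed set of finite measure, not necessarily bounded. We write $H^p=H^p(\R^N)$, with norm $\|\cdot\|$. For any set $A$, the space $H^p_0(A)$ is the closure in $H^p$ of the functions with compact support in $A$. The embedding $H^p_0(D)\subset H^{p-1}$ is compact. The Bessel capacity associated with $H^k$ is denoted by $\cp_k$.

A set $\Om$ is \emph{quasi-open} if there are open sets $U\supset\Om$ with $\cp_p(U\setminus\Om)$ arbitrarily small. For $2p>N$ this means that $\Om$ is open.

\begin{defi}\label{conv}
Let $\Om_n,\Om\subset D$ be quasi-open. We write $\Om_n\to\Om$ if
\begin{itemize}
\item[(d1)] $|\Om_n\triangle\Om|\to0$;
\item[(d2)] every $u\in H^p_0(\Om)$ is the limit in $H^p$ of functions $u_n\in H^p_0(\Om_n)$;
\item[(d3)] if $u_n\in H^p_0(\Om_n)$ and a subsequence converges weakly in $H^p$ to $u$, then $u\in H^p_0(\Om)$.
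\end{itemize}
\end{defi}

Conditions (d2) and (d3) are Mosco convergence, which is equivalent to the strong convergence of the orthogonal projections $\Pi_{\Om_n}$ of $H^p$ onto $H^p_0(\Om_n)$. Hence, if $(e_i)$ is an orthonormal basis of $H^p$, our convergence is induced by
\[
d(\Om,\Om')=|\Om\triangle\Om'|+\sum_i2^{-i}\|\Pi_\Om e_i-\Pi_{\Om'}e_i\|.
\]
We identify sets at distance zero. Continuity and semicontinuity of functionals refer to $d$.

For $2p\le N$ and $0<r\le1$ put
\[
c(r)=r^{N-2p}\quad\mbox{if }2p<N,\qquad c(r)=\frac1{\log(e+1/r)}\quad\mbox{if }2p=N.
\]

\begin{lem}\label{pot}
The following statements hold, the first three for $2p\le N$.
\begin{itemize}
\item[(i)] $\cp_p$ is countably subadditive, $|A|\le\cp_p(A)$, and $\cp_p(B_{20r})\le Cc(r)$.
\item[(ii)] The quasi-continuous representative of $u\in H^p$ satisfies $\cp_p(\{u\ge1\})\le C\|u\|^2$. It vanishes quasi-everywhere outside $A$ if $u\in H^p_0(A)$.
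\item[(iii)] If $\cp_p(A)<\delta$, there is $\eta\in H^p$ with $0\le\eta\le1$, $\eta=1$ on an open set containing $A$, and $\|\eta\|^2\le C\delta$.
\item[(iv)] Every $u\in H^p$ is the limit in $H^p$ of bounded functions $u_k$ with $|u_k|\le|u|$.
\item[(v)] If $F$ is closed, then $u\in H^p$ belongs to $H^p_0(F^c)$ if and only if $D^\beta u=0$ $\cp_{p-|\beta|}$-quasi-everywhere on $F$ for all $|\beta|\le p-1$.
\end{itemize}
\end{lem}
\begin{proof}
See \cite{AH}: Sections 2.3 and 5.1 for (i), Section 6.1 for (ii), Theorem 3.3.3 (smooth truncation of Bessel potentials) for (iii), and Theorem 3.4.1 for (iv). Statement (v) is Hedberg's theorem \cite{He}, \cite[Theorem 9.1.3]{AH}.
\end{proof}

We use the basic theory of sets of finite perimeter \cite{Ma}, with the notation $P(E;U)$, $\partial^*E$, $\nu_E$ (outer normal) and $\dv_E$ (tangential divergence). Inclusions between such sets are meant up to null sets, and integrals on hypersurfaces are taken with respect to $\HH$. Recall Reshetnyak's continuity theorem: if $E_n\to E$ in $L^1$ and $P(E_n)\to P(E)$, then $\int_{\partial^*E_n}f(x,\nu_{E_n})\to\int_{\partial^*E}f(x,\nu_E)$ for every bounded continuous $f$.

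An open set is \emph{smooth} at a boundary point if, near that point, it is the strict subgraph of a $C^2$ function in suitable coordinates. There $H$ denotes the sum of the principal curvatures, positive for a ball, and $H_-=\max\{-H,0\}$. We fix a convex lower semicontinuous function
\[
\psi:[0,\infty)\to[0,\infty],\qquad\psi(0)=0.
\]
Note that $\psi(t)/t$ is nondecreasing.

\begin{defi}\label{classes}
Let $K>0$. The class $\SK$ consists of the bounded smooth open sets $\Om\subset D$ with
\[
P(\Om)\le K,\qquad\int_{\partial\Om}\psi(H_-)\le K.
\]
The larger class $\OK$ consists of the open sets $\Om\subset D$ for which there is a closed set $\Gamma\subset\partial\Om$, possibly empty, such that
\begin{itemize}
\item[(a1)] $\Om$ is smooth at every point of $\Sigma=\partial\Om\setminus\Gamma$, and $\int_\Sigma\psi(H_-)\le K$;
\item[(a2)] $\int_{B_r(y)}v^2\le Kr^2\int_{B_r(y)}|\nabla v|^2$ for $y\in\Gamma$, $r\le1/K$ and $v\in C_c^\infty(\Om)$;
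\item[(a3)] $\HH(\Sigma)\le K$, and $|\Gamma+B_r|\le Kr^{1/K}$ for $r\le1$.
\end{itemize}
For a family $\A$ of open subsets of $D$, we denote by $[\A]_m$ the class of quasi-open subsets of $D$ of volume $m$ which are limits of sequences in $\A$.
\end{defi}

The capacity density condition at the points of $\Gamma$ implies (a2), see \cite[Lemma 2.1]{GLM}.

The next lemma is an inequality of Lewy--Stampacchia type. It needs no regularity theory for the obstacle problem.

\begin{lem}\label{obstacle}
Let $U$ be an open ball, let the open set $\Om$ be smooth at every point of $\partial\Om\cap\overline U$, and let $\Lambda\ge0$. For $G\subset U$ put $I(G)=P(G;U)-\Lambda|G|$. Suppose that $E\subset\Om\cap U$ has finite perimeter, and that $I(E)\le I(G)$ whenever $G\subset\Om\cap U$ and $G\triangle E\Subset U$. Then, for all $X\in C^1_c(U;\R^N)$,
\begin{equation}\label{first}
\int_{\partial^*E}(\dv_EX-\Lambda X\cdot\nu_E)\ge-\int_{\partial^*E\cap\partial\Om}(\Lambda+H_-)(X\cdot\nu_E)_+.
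\end{equation}
\end{lem}
\begin{proof}
Cutting off the gradient of the signed distance, we get a field $z\in C^1(\overline U;\R^N)$ with $|z|\le1$, and with $z=\nu_\Om$, $\dv z=H$ on $\partial\Om\cap U$. Let $G\subset U$ be any set of finite perimeter with $G\triangle E\Subset U$. Then $G\setminus\Om\Subset U$. The divergence theorem and the submodularity of the perimeter give
\[
\int_{G\setminus\Om}\dv z\le P(G\cup\Om;U)-P(\Om;U)\le P(G;U)-P(G\cap\Om;U).
\]
Put $w_0=(\Lambda+(\dv z)_-)1_{\Om^c}$. For every continuous $w\ge w_0$ on $\overline U$ we obtain
\begin{equation}\label{pen}
I(E)\le I(G\cap\Om)\le I(G)+\int_{G\setminus E}w.
\end{equation}

We may assume that $X$ is smooth. Let $G_t$ be the image of $E$ under its flow. If $\phi\in C^1_c(U)$, $0\le\phi\le w$ and $t>0$, then
\[
\int_{G_t}\phi-\int_E\phi=\int_0^t\int_{\partial^*G_\tau}\phi\,X\cdot\nu_{G_\tau}\,d\tau\le\int_0^t\int_{\partial^*G_\tau}w\,(X\cdot\nu_{G_\tau})_+\,d\tau .
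\]
The supremum of the left side over $\phi$ is $\int_{G_t\setminus E}w$. The last inner integral is continuous in $\tau$, by change of variables. Taking $G=G_t$ in (\ref{pen}), dividing by $t$ and letting $t\downarrow0$, we find that the left side of (\ref{first}) is at least $-\int_{\partial^*E}w(X\cdot\nu_E)_+$. Since $w_0$ is bounded and upper semicontinuous, we can let $w\downarrow w_0$. As $\partial^*E\subset\overline\Om$, this gives (\ref{first}).
\end{proof}

We measure the thickness of the complement of an open set $\Om$ by
\[
\Theta(x,r)=r^{1-N}\min\{P(G):\ G\supset B_r(x)\setminus\Om,\ |G|<\infty\}.
\]
The minimum is attained by a subset of $B_r(x)$, because intersection with a ball does not increase the perimeter. For any measurable $G\supset B_r(x)\setminus\Om$, testing with $G\cap B_t(x)$ and averaging over $t\in(r,2r)$ gives
\begin{equation}\label{slice}
\Theta(x,r)\le r^{1-N}P(G;B_{2r}(x))+r^{-N}|G\cap B_{2r}(x)|.
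\end{equation}

\begin{lem}\label{cross}
There is $\epsilon=\epsilon(N)>0$ with the following properties.
\begin{itemize}
\item[(i)] If $|B_r(x)\setminus\Om|\ge|B_r|/3$, then $\Theta(x,r)\ge\epsilon$.
\item[(ii)] If $\Om$ is smooth at every point of $\partial\Om\cap\overline B_{4r}(x)$ and $\Theta(x,r)\ge\epsilon>\Theta(x,4r)$, then
\[
\int_{\partial\Om\cap B_{4r}(x)}\psi(H_-)\ge\epsilon\,r^{N-1}\psi(1/r).
\]
\end{itemize}
\end{lem}
\begin{proof}
For small $\epsilon$, (i) follows from the isoperimetric inequality. Since $\psi(t)\ge tr\psi(1/r)$ for $t\ge1/r$, statement (ii) follows from
\[
Y:=r^{2-N}\int_{\partial\Om\cap B_{4r}(x)\cap\{H_-\ge1/r\}}H_-\ \ge\ \epsilon .
\]
This inequality is scale invariant, so we take $x=0$ and $r=1$. The constants $C$ below depend only on $N$.

Let $G\subset B_4$ attain $\Theta(0,4)$. Then $P(G)\le4^{N-1}\epsilon$ and $|G|\le C\epsilon^{N/(N-1)}\le\epsilon/2$ for small $\epsilon$. Thus $P(G;B_2)\ge\epsilon/2$ by (\ref{slice}). Lemma \ref{obstacle} applies to $E=B_4\setminus G$ with $U=B_4$ and $\Lambda=0$. Using it for $X$ and $-X$, we see that $M=\partial^*G\cap B_4$ is a rectifiable varifold of unit density whose generalized mean curvature in $B_4$ satisfies
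\[
|\mathbf H|\le H_-1_{\partial\Om}.
\]

The same holds for the $N$-dimensional varifold $M\times\R$ (we take this product in order to include $N=2$). The Michael--Simon inequality \cite[Theorem 18.6]{Si} states that, for $0\le\phi\in C^1_c(B_4\times\R)$,
\[
\Bigl(\int_{M\times\R}\phi^{\frac N{N-1}}d\mathcal H^N\Bigr)^{\frac{N-1}N}\le C\int_{M\times\R}(|\nabla\phi|+|\mathbf H|\phi)\,d\mathcal H^N.
\]
Take a fixed $\phi$ equal to $1$ on $B_2\times(0,1)$, and split the last term according to whether $|\mathbf H|<1$ or $|\mathbf H|\ge1$. We get
\[
(\epsilon/2)^{\frac{N-1}N}\le C(P(G)+Y)\le C(4^{N-1}\epsilon+Y).
\]
For small $\epsilon$ this forces $Y\ge\epsilon$.
\end{proof}

Let $\Om$ and $\Gamma$ satisfy (a1) and (a2). We call a pair $(x,r)$ \emph{good} if $\Theta(x,r)\ge\epsilon$ or $\dist(x,\Gamma)\le r$.

\begin{lem}\label{poinc}
If $(x,r)$ is good and $r\le1/K$, then for $u\in H^p_0(\Om)$ and $1\le l\le p$
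\[
\int_{B_{2r}(x)}|\nabla^{p-l}u|^2\le Cr^{2l}\int_{B_{2r}(x)}|\nabla^pu|^2,\qquad C=C(N,p,K).
\]
\end{lem}
\begin{proof}
By iteration and density it suffices to treat $p=l=1$ and $u\in C_c^\infty(\Om)$. Rescale so that $x=0$ and $r=1$, and let $\bar u$ be the mean of $u$ on $B_2$. By Poincar\'e's inequality we only need $|\bar u|\le C\|\nabla u\|_{L^2(B_2)}$.

If some $y\in\Gamma$ has $|y|\le1$, this follows from (a2) on $B_1(y)\subset B_2$, since $|\bar u|\le|u|+|u-\bar u|$. If $\Theta(0,1)\ge\epsilon$, let $w=\phi|u-\bar u|$, where $0\le\phi\in C_c^\infty(B_2)$ equals $1$ on $B_1$. For $0<t<|\bar u|$ the set $\{w>t\}$ contains $B_1\setminus\Om$. By the coarea formula, $\epsilon|\bar u|\le\int|\nabla w|\le C\int_{B_2}|\nabla u|$.
\end{proof}

\section{The Existence Result}

The condition on $\psi$ is the following, the limits being taken as $t\to\infty$:
\begin{equation}\label{H}
\begin{cases}
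\lim\ t^{1-2p}\,\psi(t)=\infty&\mbox{if }2p<N,\\
\lim\ t^{1-N}\,\psi(t)\log t=\infty&\mbox{if }2p=N,\\
\liminf\ t^{1-N}\,\psi(t)>0&\mbox{if }2p>N.
\end{cases}
\end{equation}
For $\psi(t)=t^s$ with $s\ge1$, it says that $s>2p-1$ or $s\ge N-1$.

\begin{teo}\label{main}
Let $m,K>0$.
\begin{itemize}
\item[(i)] Assume (\ref{H}), and let $\A\subset\OK$ with $[\A]_m\neq\emptyset$; for instance $\A=\SK$ or $\A=\OK$. Then $[\A]_m$ is compact, and every lower semicontinuous functional $J:[\A]_m\to\overline\R$ attains its infimum. If $\liminf t^{1-N}\psi(t)>0$, the minimizer can be taken open.
\item[(ii)] Assume that (\ref{H}) fails, and that the interior of $D$ contains a closed ball of volume $m$ and perimeter less than $K$. Let $u_\Om\in H^p_0(\Om)$ be the weak solution of $(-\Delta)^pu=1$. Then there is $u_*\in L^2(D)$ such that the continuous functional $J(\Om)=\int_D|u_\Om-u_*|^2$ has no minimizer in $[\SK]_m$, nor in any larger class of quasi-open subsets of $D$ of volume $m$.
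\end{itemize}
\end{teo}

Part (ii) is proved in Section \ref{integral}. Part (i) rests on the following proposition.

\begin{prop}\label{compact}
Assume (\ref{H}), and let the open sets $\Om_n\subset D$ satisfy (a1) and (a2). Then, along a subsequence, (d2) and (d3) hold for some quasi-open $\Om\subset D$ with $|\Om|\le\liminf|\Om_n|$. If (a3) holds too, then so does (d1). If $\liminf t^{1-N}\psi(t)>0$, then $\Om$ can be taken open.
\end{prop}
\begin{proof}
\emph{Step 1: the thick part of the complement.} Let $\Gamma_n,\Sigma_n$ be as in Definition \ref{classes}, and let $\mu_n$ be the measure $\psi(H_-)\HH$ on $\Sigma_n$. Its mass is at most $K$. For integers $j$ with $4^{-j}\le\min\{1,1/K\}$ put
\[
F_n^j=\{x\notin\Om_n:\ (x,4^{-i})\mbox{ is good for $\Om_n$ for all }i\ge j\}.
\]
Let $x\in\Om_n^c\setminus F_n^j$. Then $x\notin\Gamma_n$, so $(x,r)$ is good for all small $r$ by Lemma \ref{cross}(i). Let $i\ge j$ be the largest index for which $(x,4^{-i})$ is not good, and let $r=4^{-i-1}$. Then $\overline B_{4r}(x)$ misses $\Gamma_n$ and $\Theta(x,r)\ge\epsilon>\Theta(x,4r)$. By Lemma \ref{cross}(ii),
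\begin{equation}\label{bad}
x\in\Om_n^c\setminus F^j_n\ \Longrightarrow\ \mu_n(B_{4r}(x))\ge\epsilon r^{N-1}\psi(1/r)\ \mbox{ for some }r\le4^{-j-1}.
\end{equation}

Passing to a subsequence, we may assume that $F_n^j$ (for every $j$), $\Om_n^c$ and $\Gamma_n$ converge in the sense of Kuratowski to closed sets $F^j$, $F$ and $\Gamma$. This means that every point of the limit is a limit of points of the sets, and that every compact set missing the limit misses the sets for large $n$. Since $D$ is closed, Lemma \ref{cross}(i) gives $D^c\subset\bigcup_jF^j\subset F$.

\emph{Step 2: weak limits.} Let $u_n\in H^p_0(\Om_n)$ converge weakly to $u$ along a subsequence. We claim that
\begin{equation}\label{weak}
u\in H^p_0\Bigl(\R^N\setminus\bigcup_jF^j\Bigr).
\end{equation}
Let $r=4^{-i}$ with $i\ge j$. The balls of radius $2r$ centred at a maximal $r$-separated subset of $F_n^j$ cover $F^j_n+B_r$ and have bounded overlap. We sum the inequality of Lemma \ref{poinc} over these balls and let $n\to\infty$. Since $u_n\to u$ in $H^{p-1}$, Fatou's lemma shows that $v=u$ satisfies
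\begin{equation}\label{hardy}
\sup_{r=4^{-i},\ i\ge j}\ r^{-2l}\int_{F^j+B_r}|\nabla^{p-l}v|^2<\infty\qquad\mbox{for all $j$ and }0\le l\le p.
\end{equation}
This property is preserved when $v$ is multiplied by a smooth function which is bounded together with its derivatives.

Let $v\in H^p$ satisfy (\ref{hardy}) and fix $j$. Choose smooth functions $\zeta_r$, equal to $0$ near $F^j$ and to $1$ outside $F^j+B_r$, with $|\nabla^l\zeta_r|\le C_lr^{-l}$. By (\ref{hardy}), as $r=4^{-i}\to0$ the functions $\zeta_rv$ stay bounded in $H^p$ and tend to $v$ in $L^2$. By Mazur's lemma, $\|v-\zeta v\|$ is as small as we wish for a suitable convex combination $\zeta$ of the $\zeta_r$. The function $\zeta v$ vanishes near $F^j$ and again satisfies (\ref{hardy}).

Given $\delta>0$, start from $v=\chi u$, where $\chi\in C_c^\infty$ and $\|u-\chi u\|<\delta$. Perform the above operation successively for each $j$, with error less than $2^{-j}\delta$. The resulting sequence converges in $H^p$. Its limit is within $3\delta$ of $u$, and has compact support disjoint from every $F^j$. This proves (\ref{weak}).

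\emph{Step 3: the case $\liminf t^{1-N}\psi(t)>0$.} Put $\Om=F^c$. Every function of $C_c^\infty(\Om)$ belongs to $C_c^\infty(\Om_n)$ for large $n$, so (d2) holds.

Choose $\kappa>0$ with $\epsilon r^{N-1}\psi(1/r)\ge\kappa$ for small $r$. We may assume that $\mu_n\rightharpoonup\mu$ locally. The set $S=\{x\in F:\mu(\{x\})\ge\kappa\}$ is finite. If $x\in F\setminus S$, there is $\rho>0$ with $\mu_n(\overline B_\rho(x))<\kappa$ for large $n$. Take $x_n\in\Om_n^c$ tending to $x$. By (\ref{bad}), $x_n\in F_n^j$ for a fixed large $j$ and all large $n$. Hence $F=S\cup\bigcup_jF^j$.

Let $u$ be as in Step 2. By (\ref{weak}), it satisfies the conditions of Lemma \ref{pot}(v) on every $F^j$. It also satisfies them on $S$. Indeed, if $2(p-|\beta|)\le N$ then $\cp_{p-|\beta|}(S)=0$. Otherwise the functions $D^\beta u_n$ are continuous, vanish on $\Om_n^c$ and converge locally uniformly, so $D^\beta u=0$ on $F$. Thus $u\in H^p_0(\Om)$, which is (d3).

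\emph{Step 4: the remaining case.} Now $2p\le N$. Put $\Om=\R^N\setminus\bigcup_jF^j$, so that (d3) is (\ref{weak}). By Vitali's lemma there are disjoint balls $B_{4r_k}(x_k)$ as in (\ref{bad}) such that the balls $B_{20r_k}(x_k)$ cover $\Om_n^c\setminus F_n^j$. Therefore, for large $j$,
\begin{equation}\label{small}
\cp_p(\Om_n^c\setminus F_n^j)\le C\sum_kc(r_k)\le\frac{CK}\epsilon\sup_{r\le4^{-j}}\frac{c(r)}{r^{N-1}\psi(1/r)}<\delta_j .
\end{equation}
By (\ref{H}) the numbers $\delta_j$, which do not depend on $n$, can be chosen to tend to $0$. A compact set $T\subset\Om$ misses $F_n^j$ for each $j$ and large $n$. Hence
\begin{equation}\label{T}
\cp_p(T\setminus\Om_n)\to0.
\end{equation}

By density and Lemma \ref{pot}(iv), it suffices to prove (d2) for bounded $u$ with compact support $T\subset\Om$. Let $\eta_n$ be given by Lemma \ref{pot}(iii) for $T\setminus\Om_n$, with $\|\eta_n\|\to0$. Then $u(1-\eta_n)$ has compact support in $\Om_n$, and we must show that $\|u\eta_n\|\to0$. Clearly $u\eta_n$ and $u\nabla^p\eta_n$ tend to $0$ in $L^2$, and so does $\eta_n\nabla^pu$ by dominated convergence. For $0<k<p$ the Gagliardo--Nirenberg inequality
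\[
\|\nabla^kw\|_{L^{2p/k}}\le C\|w\|_{L^\infty}^{1-k/p}\|\nabla^pw\|_{L^2}^{k/p}
\]
shows that $\nabla^k\eta_n\to0$ in $L^{2p/k}$ and that $\nabla^{p-k}u\in L^{2p/(p-k)}$. So the mixed terms in Leibniz's formula also tend to $0$ in $L^2$.

To see that $\Om$ is quasi-open, fix $j$ and let $U=\R^N\setminus F^j\supset\Om$. Let now $\eta_n$ be given by Lemma \ref{pot}(iii) for $\Om_n^c\setminus F_n^j$, and let $\eta$ be a weak limit point. By (\ref{small}), $\|\eta\|^2\le C\delta_j$. If $\zeta\in C_c^\infty(U)$, then $\zeta(1-\eta_n)\in H^p_0(\Om_n)$ for large $n$, so $\zeta(1-\eta)\in H^p_0(\Om)$ by (d3). By Lemma \ref{pot}(ii), $\eta=1$ quasi-everywhere on $U\setminus\Om$, and $\cp_p(U\setminus\Om)\le C\delta_j$.

\emph{Step 5: the volume.} For compact $T\subset\Om$ we have $|T\setminus\Om_n|\to0$. This is obvious in Step 3 and follows from (\ref{T}) in Step 4. Hence $|\Om\setminus\Om_n|\to0$ and $|\Om|\le\liminf|\Om_n|$.

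Assume now (a3). Then $|\Gamma|\le\liminf|\Gamma_n+B_r|\le Kr^{1/K}$ for all $r\le1$, so $|\Gamma|=0$. On compact subsets of $\Gamma^c$ the perimeters of the $\Om_n$ are eventually bounded by $K$. As $|D|<\infty$, a subsequence converges in $L^1$ to a set $A$, and $|\Om\setminus A|=0$. We may also assume that the area measures of the $\Sigma_n$ converge locally weakly to a finite measure $\sigma$.

Let $x\in F^j\setminus\Gamma$, and let $x_n\in F^j_n$ tend to $x$. For small $r=4^{-i}$ and large $n$ the ball $B_{3r}(x)$ misses $\Gamma_n$, so $\Theta(x_n,r)\ge\epsilon$ for $\Om_n$. Using (\ref{slice}) with $G=\Om_n^c$ and letting $n\to\infty$, we get
\[
\epsilon\le r^{1-N}\sigma(B_{3r}(x))+r^{-N}|B_{2r}(x)\setminus A|.
\]
By Lebesgue's differentiation theorem, the right side tends to $0$ with $r$ for almost every $x\in A$. Thus $|A\cap F^j|=0$ for all $j$. In both cases $\Om^c$ differs from $\bigcup_jF^j$ by at most a finite set, so $|A\setminus\Om|=0$. This proves (d1).
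\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Given $\Om_n\in[\A]_m$, choose $\Om_n'\in\A$ with $d(\Om_n,\Om_n')<1/n$. By Proposition \ref{compact}, a subsequence of $(\Om_n')$, and hence of $(\Om_n)$, converges to a quasi-open set $\Om$, which is open under the additional assumption. By (d1) we have $|\Om|=m$, so $\Om\in[\A]_m$. If $(\Om_n)$ is a minimizing sequence, then $\Om$ is a minimizer.
\end{proof}

\begin{rem}
If $D$ is compact, then $C_m(D)\subset\OK$ for large $K$ and any $\psi$, with $\Gamma=\partial\Om$. Take $\psi(t)=t^{N-1}$. The limit found in Step 3 is the complementary Hausdorff limit, which is convex. So $[C_m(D)]_m=C_m(D)$, our convergence on this class is the one used in \cite{VG}, and we recover \cite[Theorem 3.1]{VG}. With $\Gamma_n=\partial\Om_n$, Step 3 also gives \cite[Theorem 1.2]{GLM}. The choice $\psi=+\infty$ on $(0,\infty)$ gives the class of mean convex domains.
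\end{rem}

\begin{rem}
Quasi-open sets cannot be avoided. Let $\psi(t)=t^s$ with $2p-1<s<N-1$. In a ball $B\subset D$ with $P(B)<K$, choose disjoint closed balls $B_i$ with dense union and with radii such that $\sum r_i^{N-1-s}$ is small. The sets $B\setminus(B_1\cup\dots\cup B_n)$ belong to $\SK$, and their limit has positive volume and no interior point. On the other hand, taking limits does not weaken the constraint on smooth domains: by Proposition \ref{consistent}, every bounded smooth element of $[\SK]_m$ belongs to $\SK$.
\end{rem}

\section{Minimum Problems for Eigenvalues}

In the corollaries below we assume (\ref{H}), and $\A$ is as in Theorem \ref{main}(i). Consider a form
\begin{equation}\label{form}
a(u,v)=\sum_{|\alpha|,|\beta|\le p}\int_Da_{\alpha\beta}(x)D^\alpha u\,D^\beta v\,dx,\qquad a_{\alpha\beta}\in L^\infty(D),
\end{equation}
which is coercive on $H^p_0(D)$. In this section $a$ is symmetric, and $b$ is a symmetric form of the same type with $|\alpha|,|\beta|\le p-1$ and $b(u,u)>0$ for $0\ne u\in H^p_0(D)$. The eigenvalues are
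\[
\lambda_k(\Om)=\min_{\substack{V\subset H^p_0(\Om)\\ \dim V=k}}\ \max_{0\ne u\in V}\frac{a(u,u)}{b(u,u)}.
\]

\begin{lem}\label{eig}
Each $\lambda_k$ is finite and continuous on the quasi-open subsets of $D$ of volume $m$.
\end{lem}
\begin{proof}
For finiteness we show that $H^p_0(\Om)$ has infinite dimension. This is clear if $2p>N$. Otherwise, take infinitely many disjoint balls meeting $\Om$ in positive measure. Let $B$ be one of them, and let $T\subset B\cap\Om$ be compact with $|T|>0$. Choose an open set $U\supset\Om$ and a function $\eta$ as in Lemma \ref{pot}(iii) for $U\setminus\Om$, with $\int\eta^2<|T|$. If $\zeta\in C_c^\infty(U\cap B)$ equals $1$ on $T$, then $\zeta(1-\eta)$ is a nonzero element of $H^p_0(\Om\cap B)$.

Let $\Om_n\to\Om$. Applying (d2) to the first $k$ eigenfunctions of $\Om$ gives $\limsup\lambda_k(\Om_n)\le\lambda_k(\Om)$. The first $k$ $b$-orthonormal eigenfunctions of $\Om_n$ are therefore bounded in $H^p$. Along a subsequence realizing $\liminf\lambda_k(\Om_n)$, they converge weakly in $H^p$ and strongly in $H^{p-1}$. The limits are $b$-orthonormal, and lie in $H^p_0(\Om)$ by (d3). On their span the Rayleigh quotient is at most $\liminf\lambda_k(\Om_n)$, by weak lower semicontinuity.
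\end{proof}

\begin{cor}
If $\Phi:\R^\N\to\overline\R$ is lower semicontinuous for componentwise convergence, then $\Phi(\lambda_1(\Om),\lambda_2(\Om),\dots)$ has a minimizer in $[\A]_m$.
\end{cor}
\begin{proof}
Combine Lemma \ref{eig} with Theorem \ref{main}(i).
\end{proof}

Neither monotonicity of $\Phi$ nor continuity of the coefficients is needed.

\section{Minimizing Integral Functionals}\label{integral}

Let $a$ be as in (\ref{form}), not necessarily symmetric, and let $f\in L^2(D)$. Let $u_\Om\in H^p_0(\Om)$ be the solution of $a(u_\Om,v)=\int fv$ for all $v\in H^p_0(\Om)$.

\begin{lem}\label{state}
If $\Om_n\to\Om$, then $u_{\Om_n}\to u_\Om$ strongly in $H^p$.
\end{lem}
\begin{proof}
The functions $u_n=u_{\Om_n}$ are bounded in $H^p$. A weak limit point lies in $H^p_0(\Om)$ by (d3) and solves the equation by (d2). So $u_n\rightharpoonup u=u_\Om$. Finally,
\[
a(u_n-u,u_n-u)=\int fu_n-a(u_n,u)-a(u,u_n-u)\to0.\qedhere
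\]
\end{proof}

\begin{cor}
Let $j(x,\xi)$ be a Borel function, lower semicontinuous in $\xi$, with $j(x,\xi)\ge-g(x)-C|\xi|^2$ for some $g\in L^1(D)$. Then
\[
J(\Om)=\int_Dj(x,u_\Om,\nabla u_\Om,\dots,\nabla^pu_\Om)\,dx
\]
has a minimizer in $[\A]_m$.
\end{cor}
\begin{proof}
By Lemma \ref{state} and Fatou's lemma, applied to $j+g+C|\xi|^2$, the functional is lower semicontinuous.
\end{proof}

Thus $j$ may depend on the derivatives of highest order, without any convexity. We now show that this corollary fails without (\ref{H}).

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Here $a(u,v)=\int\nabla^pu\cdot\nabla^pv$ and $f=1$, and $J$ is continuous by Lemma \ref{state}. Let $B$ be the interior of the given ball, which we may centre at $0$. Since (\ref{H}) fails, there are $\rho_n\to0$ such that $\rho_n^{N-1}\psi(1/\rho_n)$ is $O(c(\rho_n))$ if $2p\le N$, and tends to $0$ if $2p>N$. Put $r_n=(N-1)\rho_n$. On the boundary of a round hole of radius $r_n$ we have $H_-=1/\rho_n$. Its contribution to $\int(1+\psi(H_-))$ is therefore $O(c(r_n))$ in the first case and $o(1)$ in the second.

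Consider the closed cubes of a grid of side $\ell_n$ which are contained in $B$. There are at most $m\ell_n^{-N}$ of them. Let $\Om_n$ be obtained from $B$ by removing the closed ball of radius $r_n$ at the centre of each cube. If $2p\le N$, we define $\ell_n$ by $c(r_n)=\kappa\ell_n^N$, with $\kappa>0$ small and fixed. The holes then contribute at most $C\kappa$ in total. If $2p>N$, we let $\ell_n\to0$ so slowly that their total contribution and $r_n/\ell_n$ tend to $0$. In both cases $\ell_n\to0$ and $r_n/\ell_n\to0$, so $|\Om_n|\to m$.

Choose $\tau_n\ge1$ with $|\tau_n\Om_n|=m$; then $\tau_n\to1$. The dilation multiplies the perimeter and $\int\psi(H_-)$ by at most $\tau_n^{N-1}$, so $\tau_n\Om_n\in\SK$ for large $n$. Along a subsequence, $u_n=u_{\Om_n}$ converges to some $u_*$, weakly in $H^p$ and strongly in $L^2$. Since $u_{\tau_n\Om_n}(x)=\tau_n^{2p}u_n(x/\tau_n)$, we have $J(\tau_n\Om_n)\to0$. It remains to show that $u_*\ne u_\Om$ for every quasi-open $\Om$ of volume $m$.

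If $2p>N$, the $u_n$ are equicontinuous and vanish on sets which become dense. So $u_*=0$, whereas $u_\Om\ne0$ for every nonempty open set $\Om$.

Let $2p\le N$. We first check that $u_*\ne0$. The union of the holes has capacity at most $C\kappa$; let $\eta_n$ be the corresponding function of Lemma \ref{pot}(iii). Fix $\zeta\in C_c^\infty(B)$ with $\int\zeta=1$. The functions $v_n=\zeta(1-\eta_n)\in H^p_0(\Om_n)$ are bounded in $H^p$, and $\int v_n\ge1/2$ if $\kappa$ is small. Hence
\[
\tfrac12\le a(u_n,v_n)\le Ca(u_n,u_n)^{1/2}=C\Bigl(\int u_n\Bigr)^{1/2},
\]
and so $\int u_*>0$.

Suppose that $u_*=u_\Om$. Then $a(u_*,u_*)=\int u_*=\lim a(u_n,u_n)$, so $u_n\to u_*$ strongly and the functions $|\nabla^pu_n|^2$ are equi-integrable. Choose $\phi\in C_c^\infty(B_{1/2})$ with $\int\phi=1$ and with vanishing moments of orders $1,\dots,p-1$. For a cube $Q$ with centre $z$ put
\[
M(t)=t^{-N}\int u_n(z+y)\phi(y/t)\,dy .
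\]
If $u_n$ is replaced by a polynomial of degree less than $p$, this expression does not depend on $t$. Differentiating and using Poincar\'e's inequality, we get $|M'(t)|\le Ct^{p-N-1}\int_{B_{t/2}(z)}|\nabla^pu_n|$. As $u_n=0$ on $B_{r_n}(z)$ and $p<N$, integration over $(2r_n,\ell_n)$ gives
\[
|M(\ell_n)|\le C\int_{r_n<|y|<\ell_n/2}|\nabla^pu_n(z+y)|\,|y|^{p-N}dy.
\]
Fix $\theta\in(0,1/2)$, split the integral at $|y|=\theta\ell_n$ and use the Cauchy--Schwarz inequality. Since $\int_{r_n<|y|<1}|y|^{2p-2N}dy\le C/c(r_n)$, we find
\[
\ell_n^NM(\ell_n)^2\le\frac C\kappa\int_{B_{\theta\ell_n}(z)}|\nabla^pu_n|^2+C_\theta\ell_n^{2p}\int_Q|\nabla^pu_n|^2.
\]
Also $\int_Qu_n^2\le C\ell_n^NM(\ell_n)^2+C\ell_n^2\int_Q|\nabla u_n|^2$. Summing over the cubes and letting $n\to\infty$, we obtain
\[
\int u_*^2\le\frac C\kappa\limsup_{n\to\infty}\int_{\bigcup_zB_{\theta\ell_n}(z)}|\nabla^pu_n|^2 .
\]
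The last domain of integration has measure at most $C\theta^N$. Letting $\theta\to0$, equi-integrability gives $u_*=0$, a contradiction.
\end{proof}

\section{Newton's Problem and Boundary Integrals}

Let $f:\R^N\times S^{N-1}\to[0,\infty]$ be lower semicontinuous, and put
\[
R(\Om)=\int_{\partial^*\Om}f(x,\nu_\Om).
\]
Newton's resistance to a stream of direction $e$ corresponds to $f=(\nu\cdot e)_+^3$ (see \cite{BG}). No convexity in $\nu$ is assumed, so $R$ need not be lower semicontinuous under a perimeter bound alone. We show that a bound on $\int H_-$ restores lower semicontinuity. In this section $I(E)=P(E)-\Lambda|E|$.

\begin{lem}\label{inner}
Let $A$ be a bounded set of finite perimeter which is a union of open balls of radius $\rho>N/\Lambda$. Let the bounded sets $A_n$ converge to $A$ in $L^1$, and let $E_n$ minimize $I$ among the subsets of $A_n$. If $\limsup I(E_n)\le I(A)$, then $E_n\to A$ in $L^1$ and $P(E_n)\to P(A)$.
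\end{lem}
\begin{proof}
Let $E$ minimize $I$ among the subsets of $A$, and let $B\subset A$ be a ball of radius $\rho$. Submodularity and $I(E)\le I(E\cup B)$ give $I(E\cap B)\le I(B)$. By the isoperimetric inequality, $I(E\cap B)\ge g(|E\cap B|)$, where $g(v)=N|B_1|^{1/N}v^{1-1/N}-\Lambda v$. The function $g$ is concave, with $g(0)=0$ and $g(|B|)=I(B)<0$. Hence $|E\cap B|=|B|$. So $A$ is the only minimizer among its subsets.

The perimeters $P(E_n)\le\Lambda|A_n|$ are bounded and $|E_n\setminus A|\to0$. Thus $(E_n)$ is relatively compact in $L^1$. Every limit point $E$ satisfies $E\subset A$ and $I(E)\le I(A)$, so it equals $A$. It follows that $I(E_n)\to I(A)$.
\end{proof}

\begin{prop}\label{newton}
Let $\Om_n$ be bounded smooth open sets with $\sup_n\int_{\partial\Om_n}(1+H_-)<\infty$, converging to $\Om$ in $L^1$. Then $R(\Om)\le\liminf R(\Om_n)$.
\end{prop}
\begin{proof}
By monotone approximation we may take $f$ bounded and continuous. We use the blow-up method of \cite{FM}. Along a subsequence realizing the lower limit, the measures $f(x,\nu)\HH$, $\HH$ and $H_-\HH$ on $\partial\Om_n$ converge locally weakly. Let $\vartheta$ be the density of the first limit with respect to the area measure of $\partial^*\Om$. It suffices to show that $\vartheta(x_0)\ge f(x_0,\nu_\Om(x_0))$ for almost every $x_0\in\partial^*\Om$.

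Choose coordinates in which $\nu_\Om(x_0)=e_N$, and let $\Pi=\{x_N=0\}$. By the differentiation theorem for measures, for almost every $x_0$ the $(N-1)$-dimensional blow-ups of the three limits are finite multiples of the area measure of $\Pi$. By a diagonal argument there are $r_k\to0$ and sets $\Om'_k=(\Om_{n_k}-x_0)/r_k$, converging to $\{x_N<0\}$ in $L^1_{\rm loc}$, such that
\begin{gather}
\int_{\partial\Om_k'\cap B_1}f(x_0,\nu)\to\vartheta(x_0)\HH(\Pi\cap B_1),\qquad\int_{\partial\Om'_k\cap B_1}H_-=O(r_k),\label{b1}\\
\HH(\partial\Om_k'\cap B_1\cap\{x_N\le-\delta\})\to0\qquad\mbox{for every }\delta>0.\label{b2}
\end{gather}

For small $\rho>0$, let $A$ be the union of the open balls of radius $\rho$ contained in $B_1\cap\{x_N<0\}$. This convex set contains the lower half of $U=B_{1-2\rho}$. Put $\Lambda=2N/\rho$ and $A_k=\Om_k'\cap(A\cup U)$. Then $A_k\to A$ in $L^1$. Let $E_k$ minimize $I$ among the subsets of $A_k$. By (\ref{b2}), the competitor $\Om_k'\cap A\cap\{x_N<-\delta\}$ has perimeter at most $P(A)+o(1)$. As $\delta$ is arbitrary, $\limsup I(E_k)\le I(A)$. So Lemma \ref{inner}, and then Reshetnyak's theorem, apply to $E_k$.

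Let $\phi\in C_c^\infty(U)$ with $0\le\phi\le1$. Inequality (\ref{first}) with $X=\phi e_N$ gives
\[
\int_{\partial^*E_k\cap\partial\Om_k'}(\Lambda+H_-)\phi\ge\int_{\partial^*E_k}(\Lambda X\cdot\nu_{E_k}-\dv_{E_k}X)\longrightarrow\Lambda\int_\Pi\phi .
\]
Since $\int_{\partial^*E_k}\phi\to\int_\Pi\phi$, it follows from (\ref{b1}) that $\int_{\partial^*E_k\setminus\partial\Om_k'}\phi\to0$. On $\partial^*E_k\cap\partial\Om_k'$ the two normals agree, because $E_k\subset\Om_k'$. Therefore
\[
\vartheta(x_0)\HH(\Pi\cap B_1)\ge\lim_k\int_{\partial^*E_k}\phi\,f(x_0,\nu_{E_k})=f(x_0,e_N)\int_\Pi\phi .
\]
We conclude by letting $\phi\uparrow1_U$ and $\rho\to0$.
\end{proof}

Limits of smooth domains may have cracks, which the reduced boundary does not see. We therefore extend the resistance to $[\SK]_m$ by
\[
\overline R(\Om)=\inf\{\liminf R(\Om_n):\ \Om_n\in\SK,\ \Om_n\to\Om\}.
\]

\begin{cor}
If $[\SK]_m$ is not empty, then $\overline R$ has a minimizer in it. Moreover $\overline R\ge R$. Equality holds on the elements of $\SK$ and, if $f$ is finite and continuous, on open convex sets.
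\end{cor}
\begin{proof}
The functional $\overline R$ is lower semicontinuous by construction, so Theorem \ref{main}(i) applies. By (\ref{H}) and convexity, $t\le C(1+\psi(t))$. Hence Proposition \ref{newton} gives $\overline R\ge R$. For $\Om\in\SK$ the constant sequence gives equality. An open convex element has $P(\Om)\le K$ and is exhausted by smooth convex sets. These belong to $\SK$ and converge to $\Om$ together with their perimeters, so Reshetnyak's theorem gives equality.
\end{proof}

The same method shows that the constraints are preserved in the limit.

\begin{prop}\label{consistent}
If $\Om_n\in\SK$ and $\Om_n\to\Om$, where $\Om$ is a bounded smooth open set, then $\Om\in\SK$.
\end{prop}
\begin{proof}
Clearly $P(\Om)\le K$. By monotone approximation we may assume that $\psi$ is finite. The set $\Om$ is a union of balls of some radius $\rho$. Put $\Lambda=2N/\rho$, and let $E_n$ minimize $I$ among the subsets of $\Om_n$.

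Let $v\in C_c^\infty(\Om)$ with $0\le v\le1$, and let $v_n\to v$ be given by (d2). The sets $\{v_n>t\}$, $0<t<1$, are competitors for $E_n$. By the coarea formula,
\[
I(E_n)\le\int|\nabla v_n|-\Lambda\int\min\{(v_n)_+,1\}\longrightarrow\int|\nabla v|-\Lambda\int v.
\]
The last quantity can be made arbitrarily close to $I(\Om)$. So Lemma \ref{inner} applies with $A=\Om$.

Let $z$ be a $C^1$ extension of $\nu_\Om$ with $|z|\le1$. Let $\psi'$ be the right derivative of $\psi$, and let $\psi^*(q)=\sup_{t\ge0}(qt-\psi(t))$. The function $\psi^*$ is nonnegative and continuous on $[0,\psi'(\max_{\partial\Om}H_-)]$. Let $\phi\in C^1_c(\R^N)$ take values in this interval. By (\ref{first}) with $X=\phi z$ and Young's inequality,
\[
-\int_{\partial^*E_n}\bigl(\dv_{E_n}X+\Lambda(X\cdot\nu_{E_n})_-\bigr)\le\int_{\partial^*E_n\cap\partial\Om_n}H_-\phi\le K+\int_{\partial^*E_n}\psi^*(\phi).
\]
Reshetnyak's theorem gives $\int_{\partial\Om}(-H\phi-\psi^*(\phi))\le K$. Letting $\phi\to\psi'(H_-)1_{\{H<0\}}$ almost everywhere on $\partial\Om$, we obtain $\int_{\partial\Om}\psi(H_-)\le K$.
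\end{proof}

\end{document}
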